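# Exact Reset Controllers for Polynomial Hybrid Systems with Reach-Avoid Goals, without Computing Reach-Avoid Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller chooses the continuous state of a hybrid system after each jump. The known completeness theorems for its synthesis assume exact reach-avoid sets, which cannot be computed in general. For safety together with liveness, and with reset values unrestricted as in those theorems, we remove this assumption. For any polynomial hybrid automaton with semi-algebraic data, we compute the modes from which the goal can be met, and one controller that succeeds from every state from which any reset controller does. The running time is singly exponential, and polynomial in fixed dimension. If reset values must be open sets, the decision problem for a given mode is ∃ℝ-complete for densely encoded polynomials. When the initial condition prescribes only modes, we also decide the existence of joint input, switching and reset controllers with non-oscillating behaviour, and of safety-only reset controllers for triangular vector fields.

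## 1 Introduction

Hybrid systems (HSs) combine differential equations with discrete changes of mode, and many of them perform safety-critical tasks. Controller synthesis makes such a system correct by construction. A controller may choose the inputs of the differential equations, the moments of switching, or the state after a jump. The last kind is called a *reset controller*.

Liu et al. [1] study two synthesis problems for reset controllers of polynomial HSs. Problem I asks for safety. Problem II asks that a target be reached, with safety until then. Their main results [1, Theorems 4 and 5] assert soundness and completeness of algorithms that operate on exact reach-avoid sets and differential invariants. In the implementation, these sets are replaced by inner approximations from semidefinite programming (SDP). Completeness is then lost, whatever the degree of the templates.

**Example 1 (A Motivating Example).** Let mode $q_1$ have dynamics $\dot x=1,\ \dot y=y$ and domain $\{x<0\}$. Its only edge has guard $\{(0,1)\}$ and leads to a mode consisting of target states. All states are safe. A jump into $q_1$ must be reset onto the curve $\{(t,e^t)\mid t<0\}$. This curve has no interior and, by the Hermite–Lindemann theorem, no algebraic point. So every inner approximation that is open, or semi-algebraic over $\mathbb Q$, is empty. Yet the sign of $\dot x$ at the single point $(0,1)$ proves that a suitable reset exists, and shows where to find it.

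In this work we turn this observation into a general method. A reset controller can start a trajectory as close to its end as it likes. Hence the usefulness of a mode depends only on *germs* of trajectories. Questions about germs can be decided even when reachability cannot.

The contributions are as follows.

1. **An exact algorithm for Problem II** (Theorem 1). For every polynomial hybrid automaton we compute the winning modes and a controller that succeeds from all winning states. No oracle, template, boundedness or robustness assumption is used.
2. **Resets that tolerate errors** (Theorem 2). With open reset values and densely encoded polynomials, deciding whether a mode is winning is ∃ℝ-complete. We also enumerate the winning states up to a null set (Corollary 1).
3. **All three kinds of controller together** (Theorem 3). A uniform treatment is proposed as future work in [1]. For both problems, we compute the modes that are winning for non-oscillating controllers.
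4. **Problem I for reset controllers** (Theorem 4). We compute the winning modes whenever each mode has a triangular vector field or cannot be safely occupied forever.

**Scope.** As in [1], a reset may choose any state. The winning modes decide solvability when the initial condition prescribes only modes, as in all the case studies of [1]. For other initial sets the controller of Theorem 1 is still optimal, but solvability is undecidable. The restrictions in items 3 and 4 cannot simply be dropped either (Proposition 1). For those two items we give no complexity bound and do not compute numerical reset values.

### 1.1 Related Work

The approach of [1] is presented further in [2] and extended to delays in [3]. It rests on convex inner approximations of reach-avoid sets, such as those of [4]. Completeness for *robust* reachability properties of HSs is studied in [5]. We know of no earlier terminating and complete procedure for reset synthesis with general polynomial dynamics.

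Resets that forget the previous state decouple the modes. This idea underlies o-minimal hybrid systems and games [6,7], whose algorithms need flows definable in a decidable theory. Here the controller chooses the reset, and no description of the flow is needed. The fixed points we use are standard in controller synthesis [8].

Describing trajectory germs by higher Lie derivatives is the method of [9], also used in [1]. The bound on the number of derivatives is Gabrielov's [10]. Section 5 applies the theorems of Aschenbrenner, van den Dries and van der Hoeven on transseries and Hardy fields [12,13]. For linear dynamics, related asymptotic questions are decided in [15,16].

Section 2 fixes the model. Section 3 gives the exact algorithm, and Section 4 treats open resets and initial sets. Section 5 covers inputs, switching and pure safety. Section 6 works two examples, and Section 7 concludes. The proofs are in the appendices.

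## 2 Preliminaries

Input polynomials have rational coefficients, and degrees are written in unary. Semi-algebraic sets are given by Boolean combinations of sign conditions on nonzero polynomials. We write $Y^c$ for the complement of $Y$, and $L_fg=\langle\nabla g,f\rangle$. The class ∃ℝ consists of the problems reducible in polynomial time to the existential theory of the reals.

### 2.1 Hybrid automata

**Definition 1.** A *polynomial hybrid automaton* (HA) has a finite set $\mathcal Q$ of modes and a set $\mathcal E\subseteq\mathcal Q\times\mathcal Q$ of edges. Each mode $q$ has a polynomial vector field $f_q$ on $\mathbb R^n$ with flow $\phi_q$. It also has semi-algebraic sets $\mathtt{Dom}_q\ne\emptyset$, $\mathtt{Init}_q$, $\mathcal S_q$ and $\mathtt{TR}_q$: its domain, initial set, safe set and target. Each edge $e$ has a semi-algebraic guard $\mathcal G_e$.

A *reset controller* assigns a nonempty set $\mathcal R^r(e,x)\subseteq\mathbb R^n$ to each edge $e$ and state $x$.

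Safety is required only before the target is reached, so we assume $\mathtt{TR}_q\subseteq\mathcal S_q$. In Problem I we put $\mathtt{TR}_q=\emptyset$. The *polynomials of mode $q$* are those defining its domain, safe set, target and outgoing guards. Let $s\ge1$ bound their number, and let $d\ge1$ bound their degrees and the degree of $f_q$.

A *sojourn* in $q$ from $x\in\mathtt{Dom}_q$ follows the flow within the interval
$$J=\{t\ge0\mid \phi_q(x,t)\text{ is defined and }\phi_q(x,[0,t))\subseteq\mathtt{Dom}_q\}.$$
At any $t\in J$ it may end by a jump along an edge $e=(q,p)$ whose guard contains $y=\phi_q(x,t)$. The next sojourn then starts in $p$, at any point of $\mathcal R^r(e,y)$. If the sojourn arrives at the maximum of $J$ and some guard holds there, it must jump. A sojourn without a jump covers all of $J$. A sojourn started outside the domain aborts.

A *trace* is a sequence of consecutive sojourns that is infinite or ends without a jump.

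### 2.2 Problem Formulation

Every sojourn has one of three outcomes.

- **Success.** In Problem I, it lasts for infinite time and stays safe. In Problem II, it visits the target and is safe before that visit.
- **Safe jump.** It is not a success, all its states are safe, and it ends by a jump.
- **Failure.** Anything else happens, including an abort.

**Definition 2.** A trace meets the goal of *Problem I* if it contains no failure. It meets the goal of *Problem II* if it contains a success preceded only by safe jumps.

A state is *winning* if, under some reset controller, all traces from it meet the goal. A mode is *winning* if it has a winning state. A controller is *optimal* if it meets the goal from every winning state. The problem is *solvable* if some initial state is winning.

Thus Problem I excludes blocking, as the soundness proof in [1] does, and like [1] it admits Zeno traces. Disabling an edge is switching control, which we treat in Section 5.

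We call $\mathtt{Init}$ *mode-based* if each $\mathtt{Init}_q$ is empty or contains $\mathtt{Dom}_q$. A mode is *transient* if no trajectory stays in $\mathtt{Dom}_q\cap\mathcal S_q$ for all $t\ge0$. A mode with a timeout is an example.

### 2.3 Local sets and reach-avoid sets

Fix a mode and omit its index. For $Y\subseteq\mathbb R^n$ let
$$Y^{\pm}=\{z\mid \phi(z,\pm t)\in Y\text{ for all sufficiently small }t>0\}.$$

**Lemma 1 ([9,10]).** *Let $f$ and $g$ have degree at most $d$, and let $\mu=n(2nd)^{2n}$. If $L_f^jg(z)=0$ for all $0\le j\le\mu$, then $g$ vanishes along the trajectory through $z$. Otherwise, for the least $j$ with $L_f^jg(z)\neq0$, the sign of $g(\phi(z,t))$ is that of $t^jL_f^jg(z)$ for all small $t\ne0$.*

So for semi-algebraic $Y$, membership in $Y$, $Y^+$ and $Y^-$ can be read off finitely many signs. For $D\subseteq\mathtt{Dom}$ and $E\subseteq\mathbb R^n$ define
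$$\mathtt{RA}(D,E)=\{x\in\mathtt{Dom}\mid\exists T\ge0.\ \phi(x,[0,T))\subseteq D\ \wedge\ \phi(x,T)\in E\},$$
$$\mathtt{Trap}(D)=\{x\mid\phi(x,t)\text{ is defined and lies in }D\text{ for all }t\ge0\}.$$

**Lemma 2.** *$\mathtt{RA}(D,E)\neq\emptyset$ if and only if $E\cap(\mathtt{Dom}\cup D^-)\neq\emptyset$.*

*Remark 1.* In [1] a set also counts as hit if it is entered immediately afterwards. To model this, replace $\mathtt{TR}$ by $\mathtt{TR}\cup\mathtt{TR}^+$ and $\mathcal G_e$ by $\mathcal G_e\cup(\mathcal G_e\setminus\mathtt{Dom})^+$. By Lemma 1 these are computable semi-algebraic sets, so decidability is unaffected.

## 3 Reset Controller Synthesis

### 3.1 A fixed point over the modes

At each jump the controller selects an *option* for the next sojourn. In this section an option is a nonempty set of starting states. Later sections use other nonempty collections of admissible options.

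For $Z\subseteq\mathcal Q$, an option is *$Z$-good* if each of its possible outcomes is a success or a safe jump into a mode of $Z$. Put
$$\Phi(Z)=\{q\mid q\text{ has an admissible }Z\text{-good option}\}.$$
This map is monotone. Let $Z_0=\mathcal Q$ for Problem I and $Z_0=\emptyset$ for Problem II, and let $Z_{i+1}=\Phi(Z_i)$. The sequence reaches a fixed point $Z^*$ within $|\mathcal Q|$ steps.

**Lemma 3.** *For each $q\in Z^*$ fix an admissible option $o_q$ as follows. In Problem I it is $Z^*$-good. In Problem II it is $Z_{i-1}$-good, where $i$ is least with $q\in Z_i$.*

1. *The controller that selects $o_q$ at every jump into $q\in Z^*$ meets the goal from every $Z^*$-good first option.*
2. *No controller, even one with memory, meets the goal from a first option that is not $Z^*$-good.*

We next identify the good states. Let $G_q$ be the union of the guards leaving $q$. Let $F_q(Z)$ be the union of those whose edge leads outside $Z$. Define
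$$
\begin{aligned}
K_q(Z)&=(\mathcal S_q\setminus F_q(Z))\cup\mathtt{TR}_q, & D_q(Z)&=\mathtt{Dom}_q\cap K_q(Z),\\
X_q&=\mathtt{Dom}_q^c\cup(\mathtt{Dom}_q^c)^+, & E_q(Z)&=\mathtt{TR}_q\cup\big(X_q\cap G_q\cap K_q(Z)\big).
\end{aligned}\tag{1}
$$
The set $X_q$ consists of the states at which a sojourn cannot continue. Finally, let
$$W_q(Z)=\mathtt{RA}(D_q(Z),E_q(Z)).$$

**Lemma 4.** *The $Z$-good states of $q$ form the set $W_q(Z)$ in Problem II, and the set $W_q(Z)\cup\mathtt{Trap}(D_q(Z))$ in Problem I.*

*Remark 2.* The iteration is needed even for Problem I. Take two modes with $\dot x=1$, domain and initial set $[0,1)$, and safe set $[0,1]$. Add a single edge $(q_1,q_2)$ with guard $\{1\}$. The single pass of [1, Algorithm 1] keeps the whole initial set of $q_1$, although every trace blocks.

### 3.2 The synthesis algorithm

By Lemmas 2 and 4, in Problem II the map $\Phi$ can be evaluated without computing any $W_q(Z)$. The same is true in Problem I if all modes are transient.

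**Algorithm 1 (Exact reset synthesis).**

1. For each mode $q$, let $\mathcal P_q$ consist of the $L_{f_q}^jg$, where $g$ is a polynomial of $q$ and $0\le j\le\mu$. Compute a finite set $\Sigma_q$ of algebraic points that meets every realizable sign condition on $\mathcal P_q$.
2. Starting from $Z_0$, iterate until stable:
$$Z_{i+1}=\{q\mid\Sigma_q\cap E_q(Z_i)\cap(\mathtt{Dom}_q\cup D_q(Z_i)^-)\ne\emptyset\}.$$
3. For $q\in Z^*$, take a point $z_q$ of this intersection. In Problem II use the round in which $q$ first appears. In Problem I use the round with $Z_i=Z^*$.
4. If $z_q\in\mathtt{Dom}_q$, let $\varepsilon_q=0$. Otherwise compute a rational $\varepsilon_q>0$ such that the polynomials of $q$ have constant signs on $\phi_q(z_q,[-\varepsilon_q,0))$.
5. Return $Z^*$ and the controller $\mathcal R^r((p,q),\cdot)=\{\phi_q(z_q,-\varepsilon_q)\}$ for $q\in Z^*$. Its other values are arbitrary.

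Each reset value is represented exactly by the pair $(z_q,\varepsilon_q)$ and can be evaluated to any precision. Example 1 shows that algebraic reset values would not suffice.

**Theorem 1 (Correctness and Complexity).** *Consider Problem II for any polynomial HA, or Problem I for a polynomial HA whose modes are all transient.*

- ***Soundness.*** *The controller of Algorithm 1 meets the goal from every state of $W_q(Z^*)$, and this set is nonempty exactly when $q\in Z^*$.*
- ***Completeness.*** *No other state of $q$ is winning. So the controller is optimal, and $Z^*$ is the set of winning modes.*
- ***Complexity.*** *On an input of size $\ell$, the algorithm uses $\ell^{O(1)}s^{O(n)}(2nd)^{O(n^2)}$ bit operations.*

*In particular, solvability for mode-based initial sets is decidable within this bound.*

For a general initial set, the largest correct refinement is $\mathtt{Init}_q\cap W_q(Z^*)$. Reachability therefore matters only during the first sojourn. For instance, if the initial modes have flows polynomial in $x$ and $t$, solvability is decidable by quantifier elimination, whatever the other modes are.

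## 4 Tolerant Controllers and Initial Sets

An actuator cannot hit a point exactly. Call a controller *tolerant* if all its values are open sets, as are the strict sublevel sets produced by SDP in [1]. A mode is *tolerantly winning* if some tolerant controller meets the goal from a nonempty open set of its states.

In this setting one Lie derivative is enough. Let $g_1,\dots,g_s$ be the polynomials of $q$. A *crossing* consists of a point $z$, real polynomials $h,k_1,\dots,k_s$ of degree at most $d$, and integers $0\le a_j\le d$ such that
$$g_j=h^{a_j}k_j,\qquad k_j(z)\ne0\quad(1\le j\le s),\qquad h(z)=0,\qquad L_{f_q}h(z)>0.\tag{2}$$
Along the trajectory through $z$, the sign of $g_j$ is $(-1)^{a_j}\operatorname{sgn}k_j(z)$ just before $z$, and $\operatorname{sgn}k_j(z)$ just after it. A crossing thus determines whether $z\in E_q(Z)\cap D_q(Z)^-$.

**Lemma 5.** *The following are equivalent.*

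1. *$W_q(Z)$ has nonempty interior.*
2. *$W_q(Z)$ is not a Lebesgue null set.*
3. *Some $z\in\mathtt{TR}_q\cap\mathtt{Dom}_q$ has all $g_j(z)\neq0$, or some crossing has $z\in E_q(Z)\cap D_q(Z)^-$.*

**Lemma 6.** *Given $q$ and $Z$, one can enumerate open rational boxes contained in $W_q(Z)$ whose union contains almost every point of $W_q(Z)$.*

**Theorem 2 (Tolerant Synthesis).** *Let each polynomial be given by all its coefficients up to degree $d$. For Problem II, deciding whether a given mode is tolerantly winning is ∃ℝ-complete, already for $d=2$.*

*Moreover, one can compute a tolerant controller whose values are rational boxes and which meets the goal from every state from which some tolerant controller does.*

Theorem 1 and Lemma 6 together handle prescribed initial sets.

**Corollary 1.** *Under the hypotheses of Theorem 1, and for arbitrary semi-algebraic initial sets, one can compute an increasing sequence of semi-algebraic refined initial sets. The controller of Algorithm 1 meets the goal from each of them. Their union contains all winning initial states except a Lebesgue null subset of $\mathbb R^n$ in each mode.*

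## 5 Inputs, Switching and Pure Safety

Finitely many Lie derivatives no longer suffice when the dynamics have inputs, or when a trajectory must stay safe forever. The relevant germ may behave like $e^{-1/(T-t)}$ as $t\to T$, or like $\sqrt t$ as $t\to\infty$.

**Definition 3.** A vector function on $[0,T)$, where $0<T\le\infty$, is *non-oscillating* if

- it is smooth on some interval $(T_0,T)$, and
- every real polynomial in $t$, its coordinates and their derivatives has constant sign, possibly zero, on some interval $(T_1,T)$.

The condition concerns only the behaviour as $t\to T$. It holds for every function that extends analytically through a finite $T$, and for the two germs above. It excludes, for example, endless spiralling and chattering as $t\to T$.

### 5.1 Joint synthesis

A *controlled HA* has polynomial dynamics $\dot x=f_q(x,u)$, semi-algebraic constraints $(x,u)\in U_q\subseteq\mathbb R^{n+m}$, and a designated set of *uncontrollable* edges.

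An option in $q$ is now a *plan*. It consists of a duration $T\in[0,\infty]$, a curve $\gamma$ with $\gamma(0)\in\mathtt{Dom}_q$, and a measurable input $u$, subject to the following conditions.

- On $[0,T)$ the curve is locally absolutely continuous, $\gamma(t)\in\mathtt{Dom}_q$, $(\gamma(t),u(t))\in U_q$, and $\dot\gamma=f_q(\gamma,u)$ almost everywhere.
- If $T<\infty$, then $\gamma$ is continuous on $[0,T]$.
- If $0<T<\infty$, the plan may name an outgoing edge whose guard contains $\gamma(T)$.

At any time of the plan, including $T$, the environment may take an enabled uncontrollable edge. Otherwise the named edge is taken at $T$. If there is none, the trace ends.

A plan thus fixes the reset, the input and the switching. It is *non-oscillating* if $T=0$ or $(\gamma,u)$ is non-oscillating.

**Theorem 3 (Joint Synthesis).** *For every controlled HA, and for both Problem I and Problem II, the set of modes that are winning with non-oscillating plans is computable.*

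*One plan per mode suffices. Its input can be chosen analytic on $[0,T)$ and generated by a rational differential equation over $\mathbb Q$. This equation can be computed.*

We prove that suitable initial values for the plant and the input generator exist, but we do not compute them. Since finitely many plans are used, and a named edge requires $T>0$, a trace can be Zeno only by taking infinitely many uncontrollable edges.

### 5.2 Reset synthesis only with safety

We return to HAs without inputs. A vector field is *triangular* if, after an invertible real linear change of coordinates, its $i$-th component depends only on $x_1,\dots,x_i$. This includes cascades of Riccati equations and affine systems with real spectrum.

**Theorem 4 (Safety).** *For every polynomial HA, one can compute the winning modes of Problem I under the additional requirement that every sojourn of infinite duration be non-oscillating.*

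*If each mode is triangular or transient, this requirement is no restriction. For such HAs with mode-based initial sets, Problem I is decidable.*

The hypotheses of our theorems are explained by the following limits. Their proof uses the classical device of defining integers through periodicity [20].

**Proposition 1.** *The following are undecidable, even with one mode:*

1. *solvability of Problem II for an arbitrary semi-algebraic initial set;*
2. *whether a mode with an arbitrary polynomial vector field is winning for Problem I;*
3. *whether a mode of a controlled HA is winning for Problem II when all plans are admitted.*

## 6 Case Study

Both examples are worked by hand.

### 6.1 Aircraft conflict resolution

We take the aircraft model of [1] and make its jump safe and compulsory on the unit circle. The cruise mode $q_1$ has field $(0.1,-0.2)$, domain $\{1<|x|^2<4\}$ and safe set $\{1\le|x|^2<4\}$. Its edge to $q_2$ has guard $\{|x|^2\le1\}$. Mode $q_2$ has the open unit disc as its domain, and target $\{5(x_1+\frac12)^2+5(x_2+\frac12)^2<1\}$.

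The point $(-\frac12,-\frac12)$ satisfies the first alternative of Lemma 5(3), so $q_2\in Z_1$. In $q_1$ take $h=1-|x|^2$ and $z=(0,1)$. Then $L_fh(z)=0.4>0$ and $z\in E_{q_1}(Z_1)\cap D_{q_1}(Z_1)^-$. These two points prove that both modes are tolerantly winning.

### 6.2 A Riccati mode

Consider $\dot x=1,\ \dot y=y^2-x$, with domain $\mathbb R^2$, safe set $\{x>0,\ y>0\}$ and no edges. The field is triangular, so Theorem 4 applies.

Here the answer can be checked directly. The solutions are $y=-w'(x)/w(x)$, where $w$ solves Airy's equation $w''=xw$. If $w$ is a multiple of $\mathrm{Ai}$, then $y>0$ for all $x>0$. Every other solution blows up or is asymptotic to $-\sqrt x$.

So the mode is winning, and its winning states form a single transcendental curve. No nonempty semi-algebraic forward-invariant set lies in the safe set. A search for such invariants therefore fails at every degree.

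## 7 Conclusion

For safety with liveness and unrestricted resets, an optimal reset controller of any polynomial HA can be computed from local algebraic data. The same reduction to germs decides joint synthesis among non-oscillating controllers, and pure safety for triangular dynamics, when the initial condition prescribes only modes.

Two questions remain. We do not know whether the exact problem of Theorem 1 lies in ∃ℝ. We also do not know whether the initial values in Theorems 3 and 4 can always be computed.

## A Proofs of Lemmas 1 and 2

*Lemma 1.* The function $g(\phi(z,t))$ is analytic, and its $j$-th derivative at $0$ is $L_f^jg(z)$. If $f(z)=0$, it is constant. If $f(z)\ne0$ and the function is not identically zero, Gabrielov's theorem [10] bounds its order of vanishing by
$$2^{2n-1}\sum_{i=1}^n\big(d+(i-1)(d-1)\big)^{2n}\le\mu.$$
Both claims follow from the Taylor expansion. ∎

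*Lemma 2.* Let $T$ witness $x\in\mathtt{RA}(D,E)$, and put $z=\phi(x,T)\in E$. If $T=0$, then $z\in\mathtt{Dom}$. If $T>0$, then $z\in D^-$.

Conversely, a point of $E\cap\mathtt{Dom}$ lies in $\mathtt{RA}(D,E)$ with $T=0$. If $z\in E\cap D^-$, then for small $\varepsilon>0$ the point $\phi(z,-\varepsilon)\in D\subseteq\mathtt{Dom}$ lies in it with $T=\varepsilon$. ∎

## B Proof of Lemma 3

(1) In Problem I, every option that occurs is $Z^*$-good, so no failure occurs. In Problem II, call the least $i$ with $q\in Z_i$ the rank of $q$. The first sojourn succeeds or jumps safely into $Z^*$. Until success, each later sojourn succeeds or jumps safely to a mode of smaller rank. Hence a success occurs after at most $|\mathcal Q|$ jumps.

(2) In Problem II, an option that is not $Z^*$-good has an outcome that is a failure or a safe jump to some $p\notin Z^*$. Since $Z^*=\Phi(Z^*)$, no admissible option in $p$ is $Z^*$-good. Repeating the argument gives a trace that fails before any success or consists of infinitely many safe jumps.

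In Problem I, we show by induction on $i$ that an option which is not $Z_i$-good admits a trace with a failure. For $i=0$ it has a failure outcome, because $Z_0=\mathcal Q$. For $i>0$ it has a failure outcome or a safe jump to some $p\notin\Phi(Z_{i-1})$. In the latter case the next option is not $Z_{i-1}$-good, and the induction hypothesis applies. ∎

## C Proof of Lemma 4

Omit $q$ and $Z$, and write $\phi(t)=\phi(x,t)$. States outside $\mathtt{Dom}$ are not good and lie in neither set, so let $x\in\mathtt{Dom}$.

We use two facts. First, $\mathtt{TR}\subseteq E\subseteq K\subseteq\mathcal S$. Second, for $T\in J$, Lemma 1 gives $T=\max J$ if and only if $\phi(T)\in X$.

*The stated states are good.* Let $T$ witness $x\in W$. Then $T\in J$ and $\phi([0,T])\subseteq K$. A jump at a time $t\le T$ starts in $\mathtt{TR}$ or outside $F$. So the sojourn is a success or a safe jump into $Z$. If there is no jump by time $T$, then $\phi(T)\notin X\cap G$. Hence $\phi(T)\in\mathtt{TR}$, and the sojourn is a success.

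In Problem I, a sojourn from $\mathtt{Trap}(D)$ either jumps safely into $Z$ or stays safe forever.

*No other state is good.* Let $x$ lie outside the stated set.

Suppose first that $\phi(J)\subseteq K$. Since $x\notin W$, the set $\phi(J)$ misses $E$. Thus it misses the target, and no jump is compulsory. The sojourn without a jump is a failure in Problem II. It is also a failure in Problem I, because $J=[0,\infty)$ would put $x$ in $\mathtt{Trap}(D)$.

Otherwise let $t_0=\inf\{t\in J\mid\phi(t)\notin K\}$. Since $x\notin W$, the set $\phi([0,t_0])$ misses $\mathtt{TR}$. If $\phi(t_0)\notin K$, put $t_1=t_0$. If $\phi(t_0)\in K$, Lemma 1 gives $t_1\in J$ with $t_1>t_0$ and $\phi((t_0,t_1])\cap K=\emptyset$.

In both cases $\phi([0,t_1])$ misses $\mathtt{TR}$, and $\phi(t_1)\notin K$. If $\phi(t_1)\notin\mathcal S$, any sojourn lasting until $t_1$ is a failure. Otherwise $\phi(t_1)\in F$, and a jump out of $Z$ is possible before any success. So $x$ is not good. ∎

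## D Proof of Theorem 1

*Correctness.* A set of states is $Z$-good exactly when all its points are. In a transient mode, $\mathtt{Trap}(D_q(Z))$ is empty. Hence Lemmas 4 and 2 give
$$q\in\Phi(Z)\iff W_q(Z)\ne\emptyset\iff E_q(Z)\cap(\mathtt{Dom}_q\cup D_q(Z)^-)\ne\emptyset.$$
By Lemma 1, the last set is a union of realizations of sign conditions on $\mathcal P_q$. So it is nonempty exactly when it meets $\Sigma_q$, and Step 2 computes the sequence $Z_i$ of Section 3.1.

By the proof of Lemma 2, $\phi_q(z_q,-\varepsilon_q)\in W_q(Z)$, where $Z$ is the set used to select $z_q$. These points are options $o_q$ as required in Lemma 3. Soundness and completeness now follow from Lemmas 3 and 4.

*Complexity.* The family $\mathcal P_q$ has at most $s(\mu+1)$ members, of degree at most $d(\mu+1)$. Each has $(2nd)^{O(n^2)}$ coefficients, of bit size polynomial in $\ell$ and $\mu$.

For $S$ polynomials of degree at most $\Delta\ge2$ in $n$ variables, one can compute sample points for all realizable sign conditions, with their signs, in $S^{n+1}\Delta^{O(n)}$ arithmetic operations. Bit sizes grow by a factor $\Delta^{O(n)}$ [11, Chapter 13]. So Step 1 costs
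$$N=\ell^{O(1)}s^{O(n)}(2nd)^{O(n^2)}.$$
Steps 2 and 3 only evaluate Boolean formulas on these signs, for at most $|\mathcal Q|+1$ rounds.

For Step 4, write $z=z_q$. Choose $r\in(0,1]$ such that each member of $\mathcal P_q$ that is nonzero at $z$ keeps its sign on the closed ball of radius $r$ about $z$. Let $M\ge1$ bound $|f_q|$ on that ball, and take $0<\varepsilon_q\le r/M$. The backward trajectory stays in the ball for time $\varepsilon_q$.

Let $g$ be a polynomial of $q$ that does not vanish along this trajectory, and let $j$ be as in Lemma 1. For $0<t\le\varepsilon_q$, Taylor's theorem gives
$$g(\phi_q(z,-t))=\frac{(-t)^j}{j!}\,L_{f_q}^jg(\phi_q(z,-t'))\quad\text{for some }t'\in[0,t].$$
So the sign of $g$ is constant, as required.

Finally, $z$ has a univariate representation of degree and bit size $N^{O(1)}$. Standard root bounds show that its coordinates are at most $2^{N^{O(1)}}$ in absolute value. They also show that each nonzero $|P(z)|$, for $P\in\mathcal P_q$, is at least $2^{-N^{O(1)}}$. On the unit ball about $z$, both $|f_q|$ and the gradients of these polynomials are at most $2^{N^{O(1)}}$. Thus an explicit $\varepsilon_q=2^{-N^{O(1)}}$ works. ∎

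## E Proofs of Lemmas 5 and 6

Omit $q$ and $Z$. Let $g$ be the product of the distinct irreducible factors over $\mathbb Q$ of $g_1,\dots,g_s$. Call $x$ *regular* if $g(x)\ne0$ and $L_fg\ne0$ at every zero of $g$ on its forward trajectory. At such a zero exactly one irreducible factor vanishes, and that factor changes sign.

**Claim.** *Almost every point is regular.*

Since $g$ is square-free, the set $\{g=0,\nabla g=0\}$ has dimension at most $n-2$. Partition $\{g=0,L_fg=0\}$ into finitely many smooth manifolds $M$, with $\nabla g\ne0$ on those of dimension $n-1$. The field $f$ is tangent to the latter.

For every $M$, the map $(z,t)\mapsto\phi(z,-t)$, defined on an open subset of $M\times\mathbb R$, therefore has rank less than $n$ everywhere. By Sard's theorem its image is null. These images and $\{g=0\}$ contain all non-regular points. This proves the claim.

*Lemma 5.* Clearly (1) implies (2).

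Assume (2). Take a regular $x\in W$ with witness $T$, and let $z=\phi(x,T)\in E$.

- Suppose $g(z)\neq0$. Then all $g_j$ have constant nonzero signs near $z$. Since $z\in\mathtt{Dom}\cup D^-$, the point $z$ is interior to $\mathtt{Dom}$. So $z\notin X$, and hence $z\in\mathtt{TR}$.
- Suppose $g(z)=0$. Then $T>0$, so $z\in D^-$. Let $h$ be the irreducible factor vanishing at $z$, with its sign chosen so that $L_fh(z)>0$. Dividing each $g_j$ by the largest possible power of $h$ gives a crossing.

This proves (3).

Assume (3). In the first alternative, a neighbourhood of $z$ lies in $\mathtt{TR}\cap\mathtt{Dom}\subseteq W$. In the second, choose a neighbourhood $V$ of $z$ on which $L_fh>0$ and all $k_j$ keep their signs. On $V$, the signs of the $g_j$ depend only on the sign of $h$. Hence $V\cap\{h<0\}\subseteq D$ and $V\cap\{h=0\}\subseteq E$. All points with $h<0$ that are close enough to $z$ flow within $V$ to $\{h=0\}$. They form a nonempty open subset of $W$. ∎

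*Lemma 6.* A *certificate* is a closed rational box $B$ with nonempty interior, together with rational times $0=t_0<\dots<t_k$, such that:

- the flow from $B$ exists up to time $t_k$;
- $g$ has no zero on any $\phi(B,t_i)$;
- on each tube $\phi(B,[t_i,t_{i+1}])$, either $g$ has no zero or $L_fg$ has no zero.

A polynomial flow is computable on its domain, which is effectively open [18]. The conditions are strict inequalities on compact sets, so certificates can be enumerated. For each one we can compute the signs of the irreducible factors on the connected sets $\phi(B,t_i)$.

Within a tube, a trajectory meets $\{g=0\}$ at most once. It does so exactly when a factor has different signs at the two ends, and then only that factor vanishes. So all trajectories from $B$ run through the same computable sequence of sign vectors on $[0,t_k]$, with intervals alternating with isolated zeros of $g$.

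This sequence determines membership in $\mathtt{Dom}$, $D$ and $E$ at every time. In particular, membership of an isolated zero in $X$ is determined by its own sign vector and the next one. So the sequence determines whether some $T\le t_k$ witnesses membership in $W$. If one does, output the interior of $B$. Every output lies in $W$.

Now let $x\in W$ be regular, with witness $T$. Choose a rational $t_k>T$ in its interval of existence with $g(\phi(x,t_k))\ne0$. The zeros of $g(\phi(x,\cdot))$ on $[0,t_k]$ are simple and finite in number. So some rational subdivision satisfies the three conditions for the point $x$. By continuity it satisfies them for a small box with $x$ in its interior, and this box is eventually output. The claim finishes the proof. ∎

## F Proof of Theorem 2

Apply Lemma 3 with the nonempty open sets as admissible options. By Lemma 4,
$$\Phi(Z)=\{q\mid W_q(Z)\text{ has nonempty interior}\},$$
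and the tolerantly winning modes form the least fixed point $Z^*$.

*Membership.* By monotonicity, $q\in Z^*$ exactly when there are distinct modes $q_1,\dots,q_k=q$ with $q_i\in\Phi(\{q_1,\dots,q_{i-1}\})$ for all $i$.

Guess this list. For each entry, guess the alternative of Lemma 5(3), the exponents $a_j$, and the signs of the $g_j(z)$ or $k_j(z)$. The required set memberships are then Boolean evaluations.

It remains to assert that the point $z$ and the coefficients of $h$ and the $k_j$ exist. Introduce variables for the coefficients of the intermediate products $h^ik_j$, $i\le a_j$, which all have degree at most $d$. The identities in (2) become polynomially many quadratic equations. The other conditions also have polynomial size in the dense encoding. Discrete guesses are encoded by variables in $\{0,1\}$. This gives an existential sentence of polynomial size.

*Hardness.* Feasibility of strict quadratic inequalities is ∃ℝ-hard, since it includes realizability of simple order types (Mnëv's theorem; see [17]). Take one mode with $f=0$, no edges, domain and safe set $\mathbb R^n$, and the solution set as target. This mode is tolerantly winning exactly when the system is feasible.

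*Construction.* Compute the sets $Z_i$ by Lemma 5. For $q$ of rank $i$, the set $W_q(Z_{i-1})$ is not null, so Lemma 6 eventually outputs a box in it. Use this box as $o_q$, and any box for the modes outside $Z^*$. Lemma 3, with a single state as first option, gives the last assertion. ∎

## G Proof of Theorem 3

A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. It is ordered by eventual sign. It is *d-maximal* if it has no proper Hardy field extension that is differentially algebraic over it. We use two known results.

**(H1)** Every d-maximal Hardy field contains $\mathbb R$ and is elementarily equivalent, as an ordered differential field, to the field $\mathbb T$ of transseries [13].

**(H2)** The first-order theory of the ordered differential field $\mathbb T$ is decidable [12, Chapter 16].

**Step 1: good plans.** Take the non-oscillating plans as admissible options. Define $K$ and $D$ as in (1), but form $F_q(Z)$ from uncontrollable edges only. Put
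$$E=\mathtt{TR}_q\cup\Big(K\cap\bigcup_{(q,p)\in\mathcal E,\ p\in Z}\mathcal G_{(q,p)}\Big).$$
We claim that $q\in\Phi(Z)$ exactly when one of the following holds.

- (a) $\mathtt{TR}_q\cap\mathtt{Dom}_q\neq\emptyset$.
- (b) Some non-oscillating plan has $0<T<\infty$, $\gamma([0,T))\subseteq D$ and $\gamma(T)\in E$.
- (c) The problem is Problem I, and some non-oscillating plan has $T=\infty$ and stays in $D$.

In case (a), a plan of duration $0$ succeeds. In case (b), name an edge into $Z$ unless $\gamma(T)$ is a target state. In cases (b) and (c), every interruption occurs in $K$, so it gives a success or a safe jump into $Z$. The plans are therefore $Z$-good.

Conversely, suppose that (a) fails and that a plan is $Z$-good. It visits no target state before $T$. Hence $\gamma(t)\in K$ for $t<T$, since otherwise a failure or a jump out of $Z$ is possible. Duration $0$ gives a failure. If $T=\infty$, the uninterrupted sojourn must be a success, which gives (c). If $0<T<\infty$, then either $\gamma(T)\in\mathtt{TR}_q$, or $\gamma(T)\in K$ and the named edge leads into $Z$. This gives (b).

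**Step 2: two sentences.** In the language of ordered differential fields, consider
$$
\begin{aligned}
\Psi_{b}:\quad&\exists\sigma,x,u,z.\ \ \sigma'=1\wedge\sigma^2x'=f_q(x,u)\wedge x\in D\wedge(x,u)\in U_q\\
&\qquad\wedge z'=0\wedge z\in E\wedge\forall c\,\big(c'=0\wedge c>0\to|x-z|^2<c\big),\\
\Psi_{c}:\quad&\exists\sigma,x,u.\ \ \sigma'=1\wedge x'=f_q(x,u)\wedge x\in D\wedge(x,u)\in U_q .
\end{aligned}
$$
In a Hardy field containing $\mathbb R$, germs satisfy a semi-algebraic condition exactly when their values eventually do. The last conjunct of $\Psi_b$ says that $x$ tends to $z$.

We show that a plan as in (b) exists if and only if $\mathbb T\models\Psi_b$. The same argument treats (c) and $\Psi_c$.

Given a plan, substitute $t=T-1/\sigma$ in case (b), and $t=\sigma$ in case (c). Then $d/dt$ becomes $\partial=\sigma^2\,d/d\sigma$ or $\partial=d/d\sigma$, respectively. Consider the ring of germs generated over $\mathbb R$ by $t$, $\gamma$, $u$ and their time derivatives. By Definition 3, each nonzero element of this ring is eventually nowhere zero. Its fraction field contains $\sigma$ and is a Hardy field. Extend it to a maximal Hardy field, which is d-maximal. The sentence holds there, and by (H1) it holds in $\mathbb T$.

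For the converse, use Zorn's lemma to choose a Hardy field $H_0\supseteq\mathbb R$ that is maximal among those differentially algebraic over $\mathbb R$. Being differentially algebraic is transitive, so $H_0$ is d-maximal. If the sentence holds in $\mathbb T$, then by (H1) it has witnesses in $H_0$. The witness $\sigma$ is the independent variable plus a constant.

Fix an input coordinate $u_i$. It satisfies an algebraic differential equation involving finitely many real constants. So the field generated over $\mathbb Q$ by $\sigma$, $u_i$ and the derivatives of $u_i$ has finite transcendence degree. This field is closed under $\partial$. Hence $u_i,\partial u_i,\dots$ satisfy a nonzero polynomial relation $P_i\in\mathbb Q[Y_0,\dots,Y_r]$. Choose $r$ least, and then the degree in $Y_r$ least. Then
$$P_i(u_i,\dots,\partial^ru_i)=0,\qquad \frac{\partial P_i}{\partial Y_r}(u_i,\dots,\partial^ru_i)\ne0.\tag{3}$$

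Applying $\partial$ to the first relation expresses $\partial^{r+1}u_i$ as a rational function over $\mathbb Q$ of $u_i,\dots,\partial^ru_i$. Its denominator is eventually nonzero. So $u$ is analytic on a half-line. The same then holds for $x$, which solves $\partial x=f_q(x,u)$.

Choose $\sigma_0>0$ such that analyticity, the differential equations and the constraints all hold for $\sigma\ge\sigma_0$. In case (b) put $T=1/\sigma_0$, $t=T-1/\sigma$ and $\gamma(T)=z$. In case (c) put $t=\sigma-\sigma_0$. With $\gamma=x$ on $[0,T)$, this gives the required plan. It is non-oscillating, because every polynomial in $t$, $\gamma$, $u$ and their time derivatives has its germ in $H_0$.

**Step 3: the algorithm.** Condition (a) is decidable by real quantifier elimination. Conditions (b) and (c) are decidable by Step 2 and (H2). Thus $\Phi$ and $Z^*$ are computable. By Lemma 3, $Z^*$ is the set of winning modes, and one plan per mode suffices.

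To find the input generator, enumerate the tuples $(P_i)$. For each tuple, use (H2) to test the relevant sentence with the conditions (3) added. Step 2 shows that this search terminates. ∎

## H Proof of Theorem 4

Count a safe sojourn of infinite duration as a success only if it is non-oscillating. Lemma 3 applies unchanged. The proof of Lemma 4 shows that the $Z$-good states are those of $W_q(Z)$, together with the points of $\mathtt{Trap}(D_q(Z))$ whose trajectories are non-oscillating.

Nonemptiness of the first set is decidable by Lemmas 1 and 2. By Step 2 of Appendix G, the second set is nonempty exactly when $\mathbb T\models\Psi_c$, taken with no inputs and with $D=D_q(Z)$. This is decidable by (H2). So $Z^*$ is computable.

A transient mode has no safe sojourn of infinite duration. For a triangular mode we use the following extension theorem [14, Theorem 2]: if $H$ is a Hardy field, $P\in H[Y]$, and a continuously differentiable germ $y$ satisfies $y'=P(y)$, then $y$ lies in a Hardy field extending $H$.

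Take a trajectory defined for all $t\ge0$. Start from $\mathbb R(t)$ and apply this theorem to its triangular coordinates in turn. They then lie in one Hardy field containing $\mathbb R(t)$, and so do the original coordinates. The trajectory is also analytic, so it is non-oscillating. ∎

## I Proof of Proposition 1

It is undecidable whether a polynomial $P\in\mathbb Z[a_1,\dots,a_k]$ has an integer zero [19]. Use real variables $a_1,\dots,a_k$ and complex variables $w_0,\dots,w_k$, each written as two real variables. Put $a_0=1$ and consider
$$\dot a=0,\qquad\dot w_j=\mathrm i\,a_jw_j\quad(0\le j\le k).\tag{4}$$
Each instance below has one mode and no edges. Domains and safe sets that are not specified are the whole space.

(1) Add a clock $\dot\tau=1$. Take
$$\mathtt{Init}=\{\tau=0,\ P(a)=0,\ w_0=\dots=w_k=1\},\qquad \mathtt{TR}=\{6<\tau<7,\ w_0=\dots=w_k=1\}.$$
The target can be reached only at $\tau=2\pi$. It is reached exactly when $a\in\mathbb Z^k$.

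(2) Use (4) with the safe set
$$S=\{P(a)=0,\ |w_0|=\dots=|w_k|=1,\ \ w_0=1\Rightarrow w_1=\dots=w_k=1\}.$$
A trajectory staying in $S$ has $w_0=1$ at two times $2\pi$ apart. All $w_j$ equal $1$ at both times, so $a$ is an integer zero of $P$. Conversely, an integer zero gives the safe trajectory $w_j=e^{\mathrm i a_jt}$.

(3) Use the state $x=(r,a,v_0,\dots,v_k)$ and the dynamics $\dot x=u$. Let the input constraint express
$$\dot r=-1,\qquad\dot a=0,\qquad r\dot v_j=(\mathrm i a_j-1)v_j.$$
Take $\mathtt{Dom}=\{r>0,\ (a,v/r)\in S\}$ and $\mathtt{TR}=\{r=0\}$.

In the time variable $-\log r$, the pair $(a,v/r)$ solves (4). A plan that reaches the target thus yields a trajectory of (4) staying in $S$ forever. Conversely, such a trajectory yields a plan, which is continuous at its end because $|v_j|=r\to0$. By the argument for (2), the mode is winning exactly when $P$ has an integer zero. ∎
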